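# Reading the Batch: What Rank-Order Lists Reveal after Interviews in Gaussian Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Participants in the residency match rank only the partners they interviewed with. Can their lists still tell us which hospitals are good? We answer this question in the Gaussian model of Echenique, González, Wilson, and Yariv. The market is large and balanced, everyone is acceptable, interviews form a stable schedule with a fixed capacity $k\ge3$, and lists are truthful. Let $\rho$ be the correlation between the common values of interview partners. If $(k-1)\rho^2\le1$, every function of the lists is asymptotically uncorrelated with hospitals' common values and with doctors' true utilities. Otherwise, the best attainable squared correlation is $k[(k-1)\rho^2-1]/[(k-1)^2\rho^2-1]$. Borda scores are asymptotically uncorrelated with common values in both regimes, yet their projection on the outlying eigenvectors of the interview graph attains the optimum. Both regimes occur at the preference weights those authors simulate.

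**Key words:** NRMP, Interviews, Revealed-preference rankings, Reconstruction threshold

**JEL:** C78, D47, J44

## 1 Introduction

Each year the National Resident Matching Program (NRMP) collects tens of thousands of rank-order lists. They look like good material for ranking hospitals and for measuring how well doctors fare. Echenique, González, Wilson, and Yariv (2022), henceforth EGWY, give a reason for doubt. They model interviews as a stable many-to-many matching, and show that lists confined to interview partners make match outcomes look much better ranked than they are. They warn against reading the lists literally.

Suppose an analyst heeds the warning. She knows how interviews are scheduled and how preferences are distributed, and she sees every list on both sides. How much can she learn about who is good?

We answer this question exactly, in the large-market limit, for the Gaussian preferences that EGWY simulate. There are $n$ agents on each side, all acceptable, each with $k\ge3$ interview slots. The schedule may be any stable one. The answer depends only on $k$ and on the correlation $\rho$ between the common values of interview partners.

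When $(k-1)\rho^2\le1$, no score computed from the lists has a nonvanishing correlation with hospitals' common values. This is so even though the lists are truthful and every doctor cares about those values. When $(k-1)\rho^2>1$, the analyst can explain a fraction of their variance, which we give in closed form. A simple procedure attains it: compute Borda scores, and project them on a few eigenvectors of the interview graph. The same limits govern the measurement of doctors' welfare.

We bound $\rho$ in terms of the preference weights, though we do not determine its limit. With five interviews and a weight $\lambda$ on the common component on both sides, recovery is impossible for $\lambda\le2/7$ and possible for $\lambda\ge0.367$.

The closest work on interviews is Allman and Ashlagi (2023). Building on Lee (2017), they show that stable interview schedules are nearly assortative when utilities are bounded, and they study match rates and incentives. Agarwal (2015), Menzel (2015), and Ederer (2022) ask what stable matches reveal about preferences over observed characteristics. Our analyst observes no characteristics and has one unknown per participant. Avery et al. (2013) and Morrill and Troyan (2023) construct quality rankings from applicants' preferences. We know of no earlier threshold, or optimal accuracy, for inference from lists selected by a stable matching.

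The condition $(k-1)\rho^2>1$ is that of Kesten and Stigum (1966). Its role in sparse block models was predicted by Decelle et al. (2011), and established for two communities by Mossel, Neeman, and Sly (2015, 2018) and Massoulié (2014). Eldan, Mikulincer, and Pieters (2022) study continuous labels. In those models, links are independent given the labels. Interviews are an equilibrium outcome, chosen by a rule that may depend on every utility in the market, and much of our work goes into overcoming this difference. We do so by counting stable schedules, following the integral method of Knuth (1976) and Pittel (1989). Pęski (2017) and Ashlagi, Braverman, and Zhao (2023) use related counts for one-to-one logit markets.

## 2 Setting Up the Question

EGWY give doctors a weight $\lambda^D$ on the common component of utility, and hospitals a weight $\lambda^H$. After rescaling,

$$u_d(h)=a\,c_h+\eta_{d,h},\qquad u_h(d)=b\,c_d+\eta_{h,d},\qquad a=\frac{\lambda^D}{1-\lambda^D},\quad b=\frac{\lambda^H}{1-\lambda^H},$$

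where all the $c$'s and $\eta$'s are independent standard normal variables.

Two benchmarks show what is at stake. First, suppose each doctor ranks $k$ hospitals drawn at random. The event that $h$ is ranked above $h'$ then has covariance $a/(2\sqrt{\pi(1+a^2)})$ with $c_h$. Counting wins is informative for every $\lambda^D>0$, and there is no threshold.

Second, suppose interviews are stable, $\lambda^D=\lambda^H=1$, and $k$ divides $n$. The best $k$ doctors meet the best $k$ hospitals, the next $k$ meet the next $k$, and so on. The lists order each batch perfectly but say nothing about the order of the batches.

With interior weights, selection still weakens the comparisons within each list, but the batches now overlap. The question is whether enough information passes through the overlaps.

## 3 Theory

### 3.1 Basic Definitions

The sets $D$ of doctors and $H$ of hospitals have $n$ members each. Utilities are as in Section 2, and all partners are acceptable. We fix $k\ge3$ and $\lambda^D,\lambda^H\in(0,1)$, and let $n\to\infty$. These assumptions hold in all the propositions.

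An *interview schedule* $\mu$ is a set of doctor–hospital pairs in which each agent appears at most $k$ times. The *cutoff* $t_x$ of agent $x$ is the utility of her worst interview if she has $k$ interviews, and $-\infty$ otherwise. The schedule is *stable* if no $(d,h)\notin\mu$ has both $u_d(h)>t_d$ and $u_h(d)>t_h$. We fix any measurable rule that selects a stable schedule, such as EGWY's doctor-optimal rule.

Each agent lists her interview partners in her true order of preference. The *data* $G$ are the $2n$ lists, which also determine the final match. An *estimator* is a function $z=z(G)\in\mathbf R^H$. It may depend on $n$, $k$, the weights, and the selection rule. We judge it by its sample correlation $\operatorname{corr}(z,c_H)$ with $c_H=(c_h)_{h\in H}$, taken to be zero if $z$ is constant.

We write $A$ for the $2n\times2n$ adjacency matrix of $\mu$, and $o_P(1)$ for a term that tends to zero in probability.

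### 3.2 Sorting in Interview Schedules

We measure sorting by

$$\rho_n=\frac1{kn}\sum_{(d,h)\in\mu}c_dc_h .$$

With Gaussian utilities, sorting remains imperfect in the limit.

**Proposition 1.** *Let $\delta=\min(a,b)\big/\big(\max(a,b)+\sqrt{1+a^2+b^2}\big)$. Then $\rho_n\in(0,1)$ with probability tending to one, and*

$$2ab-o_P(1)\ \le\ \frac{\rho_n}{1-\rho_n^2}\ \le\ \frac{ab}{\delta\sqrt{1-\delta^2}}+o_P(1).$$

All proofs are in the Appendix. Cutoffs turn out to be nearly linear in common values, with slope $rb$ for doctors and $a/r$ for hospitals. Here $r$ measures how selective hospitals are relative to doctors. The log-probability that a pair clears both cutoffs then has the interaction term $ab(r+1/r)c_dc_h$. This is the interaction term of a bivariate normal density with $\rho/(1-\rho^2)=ab(r+1/r)$.

### 3.3 Interviews can hide common values

Define $R_k(\rho)\ge0$ by

$$R_k(\rho)^2=\begin{cases}0&\text{if }\rho\le1/\sqrt{k-1},\\[4pt] \dfrac{k\,[(k-1)\rho^2-1]}{(k-1)^2\rho^2-1}&\text{otherwise.}\end{cases}$$

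**Proposition 2.** *Every sequence of estimators satisfies*

$$|\operatorname{corr}(z,c_H)|\le R_k(\rho_n)+o_P(1).$$

To see why, let $x_\rho=(k-1)\rho+1/\rho$. Given the data and everyone else's common value, an agent's value is approximately the sum of her partners' values divided by $x_\rho$, plus independent noise. So the predictable part of the vector $c$ must be an approximate eigenvector of $A$ with eigenvalue $x_\rho$. The share of $c$ that lies at this eigenvalue is $R_k(\rho)^2$. (The matrix $x_\rho I-A$ is a multiple of the Bethe Hessian of Saade, Krzakala, and Zdeborová, 2014.)

### 3.4 Recovering Common Values

The centered *Borda score* of hospital $h$ is

$$y_h=\sum_{d:(d,h)\in\mu}\Big(\frac{1+\text{length of }d\text{'s list}}2-\text{rank of }h\text{ on }d\text{'s list}\Big).$$

The hospital block of $A^2$ counts the interviewees that two hospitals share. Let $\Pi$ be the orthogonal projection on the eigenvectors of this block whose eigenvalues exceed

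$$4(k-1)\Big(1+\frac1{\log\log n}\Big).$$

We call $\Pi y$ the *filtered Borda score*. Computing it requires no knowledge of the weights or of the selection rule.

**Proposition 3.** *The raw and filtered Borda scores satisfy*

$$\operatorname{corr}(y,c_H)=o_P(1)\qquad\text{and}\qquad\operatorname{corr}(\Pi y,c_H)=R_k(\rho_n)+o_P(1).$$

A typical doctor's interviews all lie just above her cutoff. She therefore orders them almost at random, and favors the better hospital only by a margin of order $1/\sqrt{\log n}$. The noise in $y$ has squared length of order $n$, against $n/\log n$ for the signal. However, the recoverable part of the signal lies in the range of $\Pi$, which has dimension $o(n/\log n)$. Projecting keeps that part and removes the noise. The rankings act much like the vanishing side information of Kanade, Mossel, and Schramm (2016).

#### Welfare

Exchanging the two sides gives the same results for doctors' common values $c_D$. These values also determine how well doctors fare. Let $w_d$ be doctor $d$'s true utility from her final match. If she is unmatched, use any one of her interviews, or zero if she has none.

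**Proposition 4.** *We have $\operatorname{corr}(w,c_D)=1-o_P(1)$. Hence no function of the lists has correlation with $w$ above $R_k(\rho_n)+o_P(1)$, and the doctors' filtered Borda scores attain this bound.*

Below the threshold, then, no adjustment of reported ranks yields an index that is asymptotically correlated with doctors' utilities.

## 4 The Simulated Markets

At the threshold, $\rho/(1-\rho^2)=\sqrt{k-1}/(k-2)$. Propositions 1–3 thus give conditions on primitives. A correlation bounded away from zero is

$$\text{attainable if }\ 2ab>\frac{\sqrt{k-1}}{k-2},\qquad\text{unattainable if }\ \frac{ab}{\delta\sqrt{1-\delta^2}}\le\frac{\sqrt{k-1}}{k-2}.$$

The December 2020 version of EGWY simulates $k=5$ and $\lambda^D=\lambda^H=\lambda$. In that case both left-hand sides increase with $\lambda$. The first condition holds for $\lambda>1/(1+\sqrt3)\approx0.366$, and the second holds for $\lambda\le2/7$. Table 1 evaluates our formulas at their three weights.

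**Table 1: Large-market bounds for $k=5$, rounded outward**

| | $\lambda=1/4$ | $\lambda=1/2$ | $\lambda=3/4$ |
|---|---|---|---|
| Sorting $\rho_n$ (threshold $0.5$) | 0.21–0.42 | 0.78–0.85 | 0.97–0.98 |
| Variance explained by raw Borda scores | 0 | 0 | 0 |
| Variance explained by the best estimator | 0 | 82–89% | 98–99% |

In EGWY's larger simulations, the share of first-ranked matches stays between 40.6% and 43.0% across these weights. Weights that give nearly the same reported outcomes can thus differ greatly in what the lists reveal.

The table reports limits, and we have run no simulations. The signal in raw Borda scores fades only like $1/\sqrt{\log n}$, so the zeros should not be read as predictions for markets of a few thousand agents.

## 5 Conclusion

In large Gaussian markets, stable interviews remove almost all the direct evidence on quality from individual lists. What can be recovered depends on how the lists overlap, and it is governed by a sharp threshold in sorting. Two questions remain open: the limit of $\rho_n$ under the doctor-optimal schedule, and the case of unequal capacities or unequal sides.

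## Appendix: Proofs

Let $\varphi$ and $S$ be the standard normal density and upper tail, and set

$$L=\sqrt{2\log n},\qquad \ell=\log\log n,\qquad K=3\sqrt\ell,\qquad \Lambda=2(1+a+b)L+1 .$$

"Whp" means with probability tending to one. Vectors on one side of the market are extended by zeros, so $c=c_D+c_H$.

Call $c$ *typical* if $\max_x|c_x|\le2L$ and its empirical distribution on each side is within $o(1)$ of $N(0,1)$ in quadratic Wasserstein distance. We fix this $o(1)$ so that $c$ is typical whp. Also whp, all utilities lie in $[-\Lambda+1,\Lambda-1]$.

In a stable schedule, a doctor and a hospital who both have vacancies must interview each other. The two sides have equally many vacant slots. So at most $k-1$ agents on each side have vacancies.

### A.1 Cutoffs

**Lemma 1.** *Whp, every stable schedule admits $\tau_D,\tau_H\ge(\delta-o(1))L$, with $\tau_D^2+\tau_H^2=(1+o(1))L^2$, such that the following holds for $r=\tau_H/\tau_D$. All but $O(n/\log^2n)$ interviews $(d,h)$ have $|c_d|,|c_h|\le K$ and*

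$$t_d,\ u_d(h)=\tau_D+rb\,c_d+O(\ell/L),\qquad t_h,\ u_h(d)=\tau_H+(a/r)\,c_h+O(\ell/L).\tag{1}$$

*Proof.* Divide $[-K,K]$ into equal *cells* of length between $1/(2L)$ and $1/L$. There are at most $\log n$ of them. We index doctors' cells by $i$ and hospitals' cells by $j$, with midpoints $\gamma_i$ and $\gamma_j$. Whp every cell holds at least $m=\lceil n/\log^6n\rceil$ agents, and $O(n/\log^4n)$ agents lie in no cell.

Let $s_i$ and $s_j$ be the $m$-th lowest cutoffs in the respective cells. They are finite, and only $O(n/\log^5n)$ agents have cutoffs below their cell's value. We use repeatedly that at most $kn$ pairs exceed both of their cutoffs, since every such pair is an interview.

*Step 1: all $s_i,s_j\ge(\delta-o(1))L$.* Fix $0<\delta'<a/(b+\sqrt{1+a^2+b^2})$ and put $\sigma=(a-b\delta')/(1+a^2+b^2)$. Then $0<\sigma<\min(1,1/a)$ and

$$(1-a\sigma)^2+(\delta'+b\sigma)^2+\sigma^2=1+\delta'^2-\frac{(a-b\delta')^2}{1+a^2+b^2}<1.$$

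So we can choose $\beta>0$ and $\sigma'\in(0,\sigma)$ with

$$\beta^2+(\delta'+b\sigma)^2+\sigma^2<1,\qquad \beta+a\sigma'>1 .$$

Given $c$, take any $\lceil n^{1-\sigma^2}\rceil$ doctors with $c_d\ge-\sigma L$ and any $m$ hospitals with $|c_h|\le K$. The expected number of pairs among them with $u_d(h)>\beta L$ and $u_h(d)>\delta'L$ is at least

$$n^{2-\sigma^2-\beta^2-(\delta'+b\sigma)^2-o(1)},$$

and this exponent exceeds one. By Chernoff's bound and a union over at most $4^n$ choices, whp every choice contains more than $kn$ such pairs. Also whp, at most $n^{1-\sigma^2}$ doctors have $c_d<-\sigma L$. Hence, if some $s_j\le\delta'L$, only $O(n^{1-\sigma^2})$ doctors have $t_d\le\beta L$.

On the other hand, $nS((\beta+a\sigma')L)\to0$. So whp there are $n^{1-\sigma'^2-o(1)}$ hospitals that have $c_h\le-\sigma'L$ and give no doctor utility above $\beta L$. All but $k-1$ of them have interviews, necessarily with doctors whose cutoffs are at most $\beta L$. Since $\sigma'<\sigma$, there are too few such doctors. Thus every $s_j>\delta'L$. The argument for $s_i$ is symmetric.

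*Step 2: where interviews occur.* Put $P_{ij}(s,s')=S(s-a\gamma_j)S(s'-b\gamma_i)$ for $|s|,|s'|\le2\Lambda$. Moving any of $s,s',\gamma_i,\gamma_j$ by $O(1/L)$ changes this by a bounded factor. Chernoff's bound, with a union over sets of agents and a grid of thresholds, gives the following whp.

- If $P_{ij}(s,s')\ge(\log^{13}n)/n$, then any $m$ doctors in cell $i$ and $m$ hospitals in cell $j$ include more than $kn$ pairs with $u_d(h)>s$ and $u_h(d)>s'$. (The expected number is at least of order $n\log n$.)
- If $P_{ij}(s,s')\le1/(n\log^4n)$, then the two cells include $O(n/\log^4n)$ pairs with $u_d(h)\ge s$ and $u_h(d)\ge s'$.

The first statement gives $P_{ij}(s_i,s_j)<(\log^{13}n)/n$ for all $i,j$. Call $(i,j)$ *tight* if $P_{ij}(s_i,s_j)>1/(n\log^4n)$. Let $\Delta$ be a large constant times $\ell/L$. By Step 1 and the bound $S(x+\Delta)\le e^{-x\Delta}S(x)$, raising either argument by $\Delta$ brings $P_{ij}(s_i,s_j)$ below $1/(n\log^4n)$. By the second statement, all but $O(n/\log^2n)$ interviews therefore lie in tight pairs of cells and satisfy

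$$s_i\le t_d\le u_d(h)\le s_i+\Delta,\qquad s_j\le t_h\le u_h(d)\le s_j+\Delta .$$

*Step 3: linearity.* Let $V_{ij}=(s_i-a\gamma_j)^2+(s_j-b\gamma_i)^2$. By Step 1, $V_{ij}=-2\log P_{ij}(s_i,s_j)+O(\ell)$. Hence $V_{ij}\ge L^2-O(\ell)$ always, and $V_{ij}=L^2+O(\ell)$ for tight pairs.

Fix a tight pair $(i_0,j_0)$. Every tight $(i,j)$ satisfies

$$V_{ij_0}-V_{i_0j_0}\ge-O(\ell),\qquad V_{ij}-V_{i_0j}\le O(\ell).\tag{2}$$

All the $s$'s are positive and of order $L$, so (2) gives $|s_i-s_{i_0}|=O(K)$. Likewise $|s_j-s_{j_0}|=O(K)$. Both differences in (2) therefore equal

$$2s_{i_0}(s_i-s_{i_0})-2b\,s_{j_0}(\gamma_i-\gamma_{i_0})+O(K^2).$$

With $r_0=s_{j_0}/s_{i_0}$, we obtain $s_i=s_{i_0}+r_0b(\gamma_i-\gamma_{i_0})+O(\ell/L)$. Symmetrically, $s_j=s_{j_0}+(a/r_0)(\gamma_j-\gamma_{j_0})+O(\ell/L)$. Set $\tau_D=s_{i_0}-r_0b\gamma_{i_0}$ and $\tau_H=s_{j_0}-a\gamma_{j_0}/r_0$. Then $r=r_0+O(K/L)$, and the lemma follows. ∎

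A *profile* records $c$, the list lengths, and the cutoffs. Call it *regular* if:

- $c$ is typical;
- at most $k-1$ cutoffs on each side are infinite, and the rest lie in $[-\Lambda+1,\Lambda-1]$;
- for some $\tau_D,\tau_H$ as in Lemma 1, all but $O(n/\log^2n)$ agents have $|c_x|\le K$ and cutoffs satisfying (1).

The error bounds here are those of Lemma 1. We choose $\tau_D,\tau_H$ as measurable functions of the profile, and call the agents who satisfy the last condition *ordinary*. Put $J_n=ab(r+1/r)$. Then

$$2ab\le J_n\le\frac{ab}{\delta\sqrt{1-\delta^2}}+o(1).\tag{3}$$

Let $\Omega$ be the event that the realized profile is regular and all utilities lie in $[-\Lambda,\Lambda]$. It holds whp.

### A.2 Counting Stable Schedules

A *ranked multigraph* $G$ consists of list lengths, each at most $k$, and a bijection between the positions on doctors' lists and the positions on hospitals' lists. A *configuration* adds utilities $(u_e,v_e)\in[-\Lambda,\Lambda]^2$ for the doctor and the hospital on each edge $e$, decreasing down every list. These determine cutoffs as before.

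Given $c$, let $p_{dh}=S(t_d-ac_h)S(t_h-bc_d)$. Let $M$ be the measure on configurations with density

$$\exp\Big(-\sum_{d,h}p_{dh}\Big)\prod_{e=(d,h)}\varphi(u_e-ac_h)\,\varphi(v_e-bc_d).\tag{4}$$

**Lemma 2.** *For typical $c$ and large $n$, the total mass of $M$ is at most $\exp(n^{4/5})$.*

*Proof.* Let $\epsilon=n^{-1/4}$. Group doctors into classes $i$, and hospitals into classes $j$, by placing their common values in intervals of length $\epsilon$. Let $f_j(u)$ be the infimum of $\varphi(u-ax)$ over $x$ in interval $j$. Define $f_i(v)$ likewise, with $b$ in place of $a$. On $[-\Lambda,\Lambda]$, these infima are within a factor $e^{O(\epsilon L)}$ of the actual densities.

Let $N_i(u)$ count the doctors of class $i$ with $t_d\le u$, and define $N_j(v)$ likewise. Round the argument up to a multiple of $n^{-2}$, and then round nonzero values up to a power of $1+\epsilon$. This gives nondecreasing step functions with

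$$N(u)\le\tilde N(u)\le(1+\epsilon)N(u+n^{-2}).$$

There are $O(L/\epsilon)$ classes. Each $\tilde N$ has $O(\epsilon^{-1}\log n)$ levels, and each level begins at one of $O(\Lambda n^2)$ points. So the family $\tilde N$ takes at most $\exp(O(n^{1/2}\log^3n))$ values. Fix one, and define an intensity

$$\Psi(i,j,u,v)=(1+\epsilon)^{-2}f_j(u)f_i(v)\tilde N_i(u)\tilde N_j(v),\qquad u,v\in[-\Lambda,\Lambda],$$

with total mass $|\Psi|$. Lowering all cutoffs by $n^{-2}$ raises $\sum p_{dh}$ by at most one, and the resulting sum is at least $|\Psi|$. So on configurations with this $\tilde N$, the density (4) is at most

$$e^{O(n\epsilon L)}\cdot\Big[e^{-|\Psi|}\prod_e\Psi(i_e,j_e,u_e,v_e)\Big]\cdot\prod_e\frac1{N_{i_e}(u_e)N_{j_e}(v_e)}.\tag{5}$$

Up to null sets, a configuration is a finite set of points $(i,j,u,v)$, together with an assignment of each point to a doctor in class $i$ and a hospital in class $j$. The bracket in (5) is the density of a Poisson process, so it integrates to one over point sets.

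For a fixed point set, the last product sums to at most one over assignments. To see this, take the points in decreasing order of $u$. Give each to a uniformly chosen doctor of its class who has fewer than $k$ points so far. When $e$ is reached, the available doctors are exactly those whose eventual cutoff is at most $u_e$, and there are $N_{i_e}(u_e)$ of them. Do the same, independently, for hospitals. The last product is the probability that this procedure yields the given assignment.

Each $\tilde N$ thus contributes at most $e^{O(n^{3/4}L)}$. Summing over $\tilde N$ proves the lemma. ∎

Given $c$ and the utilities on a schedule's edges, the schedule is stable with probability $\prod_{(d,h)\notin\mu}(1-p_{dh})$. Whatever the selection rule, the realized configuration therefore has density at most (4) times $\exp(\sum_{(d,h)\in\mu}p_{dh})$. For regular profiles this last sum is $O(n/\log^2n)$, because $p_{dh}\le S(\delta L/2)$ for ordinary pairs.

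Lemma 2 now gives our main tool. If an event $E$ satisfies $M(E\mid\text{profile})\le\pi(c)$ for all regular profiles, then

$$P(E\cap\Omega)\le e^{O(n/\log^2n)}\ \mathbf E\,\pi(c).\tag{6}$$

Write $\mathcal E(G)=\sum c_dc_h$, where the sum is over the edges of $G$.

**Lemma 3.** *Condition $M$ on a regular profile.*

*(a) Uniformly over ranked multigraphs with the given list lengths, the probability of $G$ is proportional to $\exp\big(J_n\mathcal E(G)+O(n/\log^{1/3}n)\big)$.*

*(b) Given also the hospitals' lists, doctors order their edges independently. An ordinary doctor with ordinary partners uses each order with probability $1/k!+o(1)$. She ranks a given edge to $h$ above a given edge to $h'$ with probability*

$$\frac12+\frac{a(c_h-c_{h'})}{4\tau_D}+O(\ell/L^2).$$

*Proof.* The profile fixes the exponential factor in (4). Integrating out the utilities other than cutoffs leaves a product of weights $W_x$, each depending only on the list of $x$. This gives the independence in (b).

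Suppose an ordinary doctor lists ordinary hospitals $h_1,\dots,h_k$. Put $\theta_i=t_d-ac_{h_i}=\tau_D+O(K)$. Since $\varphi(\theta+x)=\varphi(\theta)e^{-\theta x-x^2/2}$,

$$W_d=\varphi(\theta_k)\int_{\Lambda-t_d>x_1>\dots>x_{k-1}>0}\ \prod_{i<k}\varphi(\theta_i+x_i)\,dx=\big(1+O(L^{-2})\big)\frac{\prod_{i\le k}\varphi(\theta_i)}{\prod_{i<k}(\theta_1+\dots+\theta_i)}.\tag{7}$$

As a function of the order, the last fraction is proportional to the probability that independent exponential variables with rates $\theta_1,\dots,\theta_k$ are decreasing. So $h$ beats $h'$ with probability $\theta_{h'}/(\theta_h+\theta_{h'})+O(L^{-2})$, and (b) follows.

By (1) and (7), there is a constant $C_d$, independent of the list, with

$$\log W_d=C_d+\sum_i\Big(abr\,c_dc_{h_i}+a\tau_Dc_{h_i}-\tfrac12a^2c_{h_i}^2\Big)+O(K\ell/L).$$

For any $G$, this covers all but $O(n/\log^2n)$ doctors. For the others the same formula holds with error $O(L^2)$. Indeed, changing a list leaves the domain of integration fixed and changes the integrand by a factor $e^{O(L^2)}$.

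Now sum over doctors. The terms involving only $c_{h_i}$ add up to a quantity fixed by the profile. Hospitals contribute $(ab/r)\mathcal E(G)$ in the same way. The total error is $O(nK\ell/L+n/\log n)$, which proves (a). ∎

### A.3 Comparison with a Block Model

Fix $\rho\in(0,1)$ and let $J=J(\rho)=\rho/(1-\rho^2)$. Divide $\mathbf R$ into $q$ intervals, called *bins*, of equal standard normal probability. Write $\bar x$ for the conditional mean of a standard normal $Z$ in the bin of $x$. Then $\epsilon_q=(\mathbf E(Z-\bar Z)^2)^{1/2}\to0$ as $q\to\infty$. Below, constants in $O(\cdot)$ do not depend on $q$, and $o(\cdot)$ is for fixed $q$.

Define a reference law $Q_q$ as follows.

1. Draw $c$ with independent standard normal coordinates.
2. Given $c$, draw independent $X_{h,1},\dots,X_{h,k}\sim N(\rho c_h,1-\rho^2)$ for each hospital.
3. Place position $(h,i)$ in the bin of $X_{h,i}$, and all $k$ positions of doctor $d$ in the bin of $c_d$.
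4. In each bin, choose a uniformly random maximum matching between the two sides' positions. Let $\Gamma$ be the union of these matchings.

Events $E_n$ concerning $(c,\Gamma)$ are *negligible* if there is $\alpha>0$ such that, for every sufficiently large $q$,

$$Q_q(E_n,\ c\text{ typical},\ \Gamma\text{ perfect})\le e^{-\alpha n}\quad\text{for large }n.$$

Let $G^+$ be $G$ with its $O(1)$ vacant positions matched in a fixed order. Say that a statement holds *near $\rho$* if, for some $\zeta>0$, the probability that it fails on $\Omega\cap\{|J_n-J(\rho)|\le\zeta\}$ tends to zero. By (3) and compactness, a statement that holds near every $\rho$ holds whp.

**Lemma 4.** *If the events $E_n$ are negligible, then $(c,G^+)\notin E_n$ near $\rho$.*

*Proof.* Fix a regular profile with $|J_n-J|\le\zeta$. We compare both laws with

$$F(G)=\frac{(1-\rho^2)^{-kn/2}}{(kn)!}\exp\big(J\mathcal E(G)-J\rho kn\big).$$

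Since $\mathcal E=O(n)$, replacing $J_n$ by $J$ in Lemma 3(a) costs a factor $e^{O(\zeta n)}$.

We next bound the normalizing sum in that lemma from below. Let $\pi_{ij}>0$ be the probability that a standard normal pair with correlation $\rho$ falls in bins $i$ and $j$. Bin both sides' positions by their owners' common values. The bins then hold $n_i,n'_j=kn/q+o(n)$ positions. Choose integers $n_{ij}=kn\pi_{ij}+o(n)$ with these margins. The number of bijections with these counts is

$$\frac{\prod_in_i!\,\prod_jn'_j!}{\prod_{ij}n_{ij}!}=(kn)!\,\exp\Big(-kn\sum_{ij}\pi_{ij}\log(q^2\pi_{ij})+o(n)\Big).$$

The sum is the mutual information of the binned pair, so it is at most $-\frac12\log(1-\rho^2)$. By Cauchy–Schwarz, each of these bijections has $\mathcal E\ge kn\rho-O(\epsilon_qn)-o(n)$. Therefore

$$M(G\mid\text{profile})\le e^{O(\zeta+\epsilon_q)n+o(n)}F(G).$$

For the reference law,

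$$Q_q(\Gamma=G^+\mid c)=\frac{\prod_{(d,h)\in G^+}Q_q(X_{h,1}\in\text{bin of }c_d\mid c)}{(kn)!\,q^{-kn}e^{o(n)}}.$$

The density of $X_{h,1}$ relative to $\varphi$ is $(1-\rho^2)^{-1/2}\exp(Jxc_h-J\rho(x^2+c_h^2)/2)$. By Jensen's inequality, the factor for $(d,h)$ is at least

$$q^{-1}(1-\rho^2)^{-1/2}\exp\Big(J\bar c_dc_h-\tfrac{J\rho}2\big(\mathbf E[Z^2\mid Z\in\text{bin of }c_d]+c_h^2\big)\Big).$$

Multiplying, and using that $c$ is typical, gives $Q_q(\Gamma=G^+\mid c)\ge e^{-O(\epsilon_qn)-o(n)}F(G)$.

For small $\zeta$ and large $q$, we conclude that $M(G\mid\text{profile})\le e^{\alpha n/2}Q_q(\Gamma=G^+\mid c)$. The map $G\mapsto G^+$ is injective for fixed list lengths, so (6) completes the proof. ∎

Let $T$ be the adjacency operator of the infinite $k$-regular tree. Let $o$ be its root and $|v|$ the distance from $o$ to $v$. Recall that $x_\rho=(k-1)\rho+1/\rho$.

**Lemma 5.** *There is a probability measure $\nu_\rho$ with $\int p\,d\nu_\rho=\sum_vp(T)_{ov}\,\rho^{|v|}$ for every polynomial $p$. It consists of mass $R_k(\rho)^2$ at $x_\rho$ and a density on $[-2\sqrt{k-1},2\sqrt{k-1}]$.*

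*Proof.* The spectral measure of $T$ at $o$ has density $\kappa(s)=k\sqrt{4(k-1)-s^2}/(2\pi(k^2-s^2))$ on that interval (Kesten, 1959). For $f_\rho(v)=\rho^{|v|}$, direct calculation gives

$$(x_\rho-T)f_\rho=(1/\rho-\rho)\mathbf 1_o.$$

If $\rho<1/\sqrt{k-1}$, then $f_\rho$ is square summable and $x_\rho$ lies outside the spectrum. So $\nu_\rho$ has density $(1/\rho-\rho)\kappa(s)/(x_\rho-s)$. Dominated convergence extends this to $\rho=1/\sqrt{k-1}$.

If $\rho>1/\sqrt{k-1}$, put $\rho'=1/((k-1)\rho)<1/\sqrt{k-1}$. Then $x_{\rho'}=x_\rho$ and

$$\frac{1/\rho-\rho}{1/\rho'-\rho'}=1-R_k(\rho)^2 .$$

Hence $f_\rho-(1-R_k(\rho)^2)f_{\rho'}$ solves $Tf=x_\rho f$ pointwise and equals $R_k(\rho)^2$ at $o$. So $\nu_\rho$ is $(1-R_k(\rho)^2)\nu_{\rho'}$ plus the stated atom. ∎

**Lemma 6.** *Fix $\epsilon>0$, a polynomial $p$, and functions $z=z(G)\in\mathbf R^{D\cup H}$ with $\|z\|\le1$. Near $\rho$,*

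$$\text{(a)}\ \ \Big|\tfrac1n\langle c_H,p(A)c\rangle-\int p\,d\nu_\rho\Big|\le\epsilon,\qquad\text{(b)}\ \ |\langle z,(x_\rho-A)c\rangle|\le\epsilon\sqrt n .$$

*Proof.* Passing from $G$ to $G^+$ changes $O(1)$ entries of $A$, and changes both inner products by $O(L^2)$. By Lemma 4, it suffices to show that the failures are negligible when $A$ is the adjacency matrix of $\Gamma$.

(a) Let $f$ clip its argument at a large constant. For typical $c$, replacing $c$ by $f(c)$ changes the normalized inner product by an amount that is small when the constant is large. Call the clipped quantity $Y$.

Reveal the agents' draws one agent at a time, and then the matchings one pair at a time. When a position is added to a bin, the old and new uniform maximum matchings can be coupled to differ in at most two pairs. Two outcomes for a revealed pair can be coupled by a transposition. So the Doob martingale of $Y$ has $O(n)$ increments of size $O(1/n)$. Azuma's inequality gives exponential concentration, at a rate independent of $q$.

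It remains to compute the mean. As $n\to\infty$, a fixed-radius neighborhood of a given hospital is, with probability tending to one, a ball in the $k$-regular tree. The common values along a path leading away from it converge to a stationary Markov chain. Its transition operators alternate between $UB_q$ and $B_qU$, where $Uf(x)=\mathbf Ef(\rho x+\sqrt{1-\rho^2}Z)$ and $B_q$ averages over bins.

These operators are contractions of $L^2(\varphi)$, and $B_q$ tends strongly to the identity. As $q\to\infty$, the expected product of clipped values at distance $j$ thus tends to $\langle f,U^jf\rangle$. This tends to $\rho^j$ as the clipping is removed. Lemma 5 gives (a).

(b) Lemma 4 also holds with the two sides exchanged, so we may assume that $z$ is supported on $H$. The data are determined by $G^+$ and by one of $n^{O(1)}$ vectors of list lengths. By a union bound, it suffices to obtain an exponential bound that is uniform over functions $z(\Gamma)$.

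Under $Q_q$, let $\chi_h=x_\rho c_h-\sum_iX_{h,i}$. Its covariance with $X_{h,i}$ is $x_\rho\rho-1-(k-1)\rho^2=0$. So the $\chi_h$ are i.i.d. centered normal variables, independent of $(X,c_D,\Gamma)$. Hence $|\langle z,\chi\rangle|>\epsilon\sqrt n/2$ has exponentially small probability, uniformly in $q$ and $z$.

If $\Gamma$ is perfect, the hospital part of $(x_\rho-A)c-\chi$ has squared norm at most

$$2k\sum_{h,i}(X_{h,i}-\bar X_{h,i})^2+2k^2\sum_d(c_d-\bar c_d)^2,$$

because matched positions share a bin. The second sum is $(\epsilon_q^2+o(1))n$ for typical $c$. For each $i$, the terms of the first sum are independent with mean $\epsilon_q^2$. They satisfy $\mathbf E\exp((Z-\bar Z)^2/16)\le\mathbf Ee^{Z^2/4}=\sqrt2$, by the Cauchy–Schwarz and Jensen inequalities. For large $q$, Bernstein's inequality bounds the display by $\epsilon^2n/4$, except with probability exponentially small at a rate independent of $q$. ∎

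### A.4 Proofs of Propositions 1, 2, and 4

*Proposition 1.* Lemma 6(a) with $p(s)=s$ shows that, for every $\epsilon>0$, we have $|\rho_n-\rho|\le\epsilon$ near $\rho$. Hence $\rho_n=J^{-1}(J_n)+o_P(1)$. Now apply (3). ∎

*Proposition 2.* We may take $z$ centered and of unit length. Fix $\rho$ and $\epsilon>0$. By Lemma 5 and polynomial approximation, there is an even polynomial $g$ with $g(x_\rho)=1$ and $\int g^2d\nu_\rho\le R_k(\rho)^2+\epsilon$. Write $1-g(s)=p(s)(x_\rho-s)$. Since $g(A)$ preserves each side of the market,

$$\langle z,c_H\rangle=\langle z,g(A)c_H\rangle+\langle p(A)z,(x_\rho-A)c\rangle .$$

The vector $p(A)z$ is a function of $G$ with bounded norm. By Lemma 6(b), the last term is at most $\epsilon\sqrt n$ in absolute value near $\rho$. By Lemma 6(a), near $\rho$,

$$\|g(A)c_H\|^2=\langle c_H,g(A)^2c\rangle\le(R_k(\rho)^2+2\epsilon)n.$$

The sample variance of $c_H$ tends to one, and $R_k$ is continuous. So for each $\epsilon'>0$, the inequality $|\operatorname{corr}(z,c_H)|\le R_k(\rho_n)+\epsilon'$ holds near every $\rho$, and hence whp. ∎

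*Proposition 4.* By Lemma 1, whp

$$\sum_d(w_d-\tau_D-rb\,c_d)^2=O(n\ell^2/L^2)+O(nL^2/\log^2n)=o(n).$$

The slope $rb$ is bounded away from zero, so $\operatorname{corr}(w,c_D)=1-o_P(1)$. It follows that $\operatorname{corr}(z,w)-\operatorname{corr}(z,c_D)=o_P(1)$, uniformly over $z\in\mathbf R^D$. The remaining claims are Propositions 2 and 3 with the sides exchanged. ∎

### A.5 Proof of Proposition 3

*Step 1: whp, $\Pi$ has rank $o(n/\log n)$.* Let $g=2\lceil\ell^3\rceil$ and $m=\lceil n/\log^{5/4}n\rceil$. Call a cycle *short* if its length is at most $g$.

Fix a regular profile. Clipping $c$ at $\pm K$ changes $\mathcal E(G)$ by $O(n/\log n)$. So by Lemma 3(a), the conditional law of $G$ under $M$ is at most $\exp(O(n/\log^{1/3}n))$ times the law proportional to $\exp(J_n\mathcal E)$ with clipped values.

Under this second law, exchanging the partners of two positions changes the probability by a factor of at most $e^{4J_nK^2}=e^{O(\ell)}$. Given any $o(n)$ edges, two further specified positions are thus matched with probability at most $e^{O(\ell)}/n$. There are at most $(k^2n)^j$ possible cycles of length $j$. The expected number of sets of $m$ vertex-disjoint short cycles is therefore at most

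$$\frac{e^{O(\ell^4m)}}{m!}\le\exp\Big(-\frac{n}{2\log^{1/4}n}\Big).$$

This outweighs both $\exp(O(n/\log^{1/3}n))$ and the factor in (6). So whp the actual schedule has no such set, and deleting at most $mg=o(n/\log n)$ agents destroys all short cycles.

In the remaining graph, each closed walk of length $g$ traces a tree. There are thus at most $(2\sqrt{k-1})^g$ such walks from each vertex. Taking the trace, at most $2n(1+1/\ell)^{-g/2}=o(n/\log n)$ eigenvalues have squares above $4(k-1)(1+1/\ell)$. By eigenvalue interlacing, restoring the deleted agents adds at most $2mg$ more.

*Step 2: signal and noise.* Condition $M$ on a regular profile and on the hospitals' lists. This fixes $A$ and $\Pi$. Write $y=y^0+\xi$, where $y^0$ is the conditional mean.

The score $y_h$ counts $+\frac12$ for each pairwise comparison that $h$ wins and $-\frac12$ for each that it loses. If all agents within distance two of $h$ are ordinary, Lemma 3(b) gives

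$$y^0_h=\frac a{4\tau_D}\big((k^2-A^2)c_H\big)_h+O(\ell/L^2).$$

For the other $O(n/\log^2n)$ hospitals, the error is $O(1)$. Hence

$$\Big\|y^0-\frac a{4\tau_D}(k^2-A^2)c_H\Big\|=o(\sqrt n/L).\tag{8}$$

For a fixed unit vector $v$, the quantity $\langle v,\xi\rangle$ is a sum of independent centered terms, one for each doctor, whose squared ranges sum to $O(1)$. By Hoeffding's inequality, there is $\alpha>0$ such that $|\langle v,\xi\rangle|>\epsilon\sqrt n/L$ has conditional probability at most $2\exp(-\alpha\epsilon^2n/\log n)$.

Apply this to $c_H/\|c_H\|$ and to a $\frac12$-net of the unit sphere in the range of $\Pi$. The net needs at most $5^{\operatorname{rank}\Pi}$ points. By Step 1 and (6), in the actual market,

$$\langle\xi,c_H\rangle=o_P(n/L),\qquad\|\Pi\xi\|=o_P(\sqrt n/L).\tag{9}$$

*Step 3: raw scores.* By (8) and (9), $\langle y,c_H\rangle=O(n/L)$ whp. Also $\sum_hy_h=0$.

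We need only consider hospitals' lists without repeated doctors, since the actual lists have none. For these, Lemma 3(b) bounds the conditional variance of $y_h$ away from zero for all but $o(n)$ hospitals. Reordering one doctor's list changes $\|y\|^2$ by $O(1)$. By the bounded-differences inequality and (6), $\|y\|^2$ is whp at least a positive constant times $n$. So $\operatorname{corr}(y,c_H)=O(1/L)$ whp.

*Step 4: filtered scores.* Proposition 2 supplies the upper bound. It also settles the claim near every $\rho\le1/\sqrt{k-1}$. Fix $\rho\in(1/\sqrt{k-1},1)$, so that $2\sqrt{k-1}<x_\rho<k$. Define

$$\psi_n(s)=(k^2-s)\,\mathbf 1\{s>4(k-1)(1+1/\ell)\}.$$

By (8) and (9), $(4\tau_D/a)\Pi y$ differs from $\psi_n(A^2)c_H$ by a vector of norm $o_P(\sqrt n)$.

The spectrum of $A^2$ lies in $[0,k^2]$. By Lemma 6(a) and polynomial approximation, for every continuous $\psi$ and every $\epsilon>0$, near $\rho$,

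$$\Big|\tfrac1n\langle c_H,\psi(A^2)c_H\rangle-\int\psi(s^2)\,d\nu_\rho(s)\Big|\le\epsilon.$$

For large $n$, each of $\psi_n$ and $\psi_n^2$ lies between two fixed continuous functions that differ only in a small neighborhood of $4(k-1)$. By Lemma 5, such a neighborhood contributes arbitrarily little, and the only mass beyond it is the atom at $x_\rho$. So for every $\epsilon>0$, near $\rho$,

$$\Big|\tfrac1n\langle c_H,\psi_n(A^2)c_H\rangle-(k^2-x_\rho^2)R_k(\rho)^2\Big|\le\epsilon,\qquad\Big|\tfrac1n\|\psi_n(A^2)c_H\|^2-(k^2-x_\rho^2)^2R_k(\rho)^2\Big|\le\epsilon .$$

The cosine of the angle between $\Pi y$ and $c_H$ is therefore within any given tolerance of $R_k(\rho)$, near $\rho$. Centering $\Pi y$ cannot increase its norm. It changes the inner product with $c_H$ by only $o(\sqrt n)\|\Pi y\|$, since $c_H$ has mean $o(1)$.

Thus, for every $\epsilon'>0$, the inequality $\operatorname{corr}(\Pi y,c_H)\ge R_k(\rho_n)-\epsilon'$ holds near every $\rho$, and hence whp. ∎
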